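\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\grad}{\nabla_{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nr}{N_{\text{reg}}}
\newcommand{\tn}[1]{\left\lVert #1\right\rVert_{*}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\renewcommand{\thecorollary}{A.\arabic{corollary}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Consistency for Differentiable Interacting Multiple Model Particle Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof that the differentiable interacting multiple model particle filter of Brady, Luo, Wang, Elvira and Li estimates the gradients of filtering means consistently. Before normalisation, each step of the filter is conditionally unbiased in value and in gradient. The variance of an independent sum and the quotient rule then close a single induction. The argument uses no earlier particle convergence theorem, treats random and deterministic regime allocation together, and gives the Monte Carlo rate. The original proof relies on two conditions that the original statement omits: the weights must account for the regime cache, and mean square convergence requires control of the gradients of the normalised weights. We make both explicit, and show by example that the statement is false if either is dropped.
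\end{abstract}

\end{frontmatter}

\section{Introduction}

Regime-switching models describe systems that move at random among finitely many modes of behaviour. The interacting multiple model particle filter (IMMPF) \cite{blom} tracks such a system by giving each particle a regime first and an ancestor second. In \cite{brady}, Brady et al.\ introduced a differentiable version, the DIMMPF, with which the regimes and the switching law can be learned by gradient descent. Their main result \cite[Theorem 3]{brady}\footnote{Theorem and equation numbers for \cite{brady} refer to the arXiv version.} asserts that the gradient of a filtering estimate converges in $L^2$, and hence in probability, to the gradient of the posterior mean. It assumes that the proposal dominates the target, and that the weights, the test function and their gradients are bounded.

The only proof known to us is the one in \cite{brady}. It first establishes consistency of the forward pass, separately for each way of allocating regimes. It then derives a whole-trajectory formula for the true gradient from an auxiliary bootstrap filter. Finally, it unrolls the estimator over time and matches the limit to that formula.

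In this paper we avoid computing either gradient in closed form. We pair each quantity with its gradient and observe that the usual induction for particle filters \cite{crisan} applies to these pairs.

Read literally, the statement in \cite{brady} is false, so it cannot be proved word for word. Two amendments are needed, and both are implicit in the original proof. Firstly, the weights must include the Dirac factor for the regime cache; for Markov switching this changes nothing. Secondly, the stated bounds give convergence in probability, whereas $L^2$ convergence needs an integrability condition. The condition we use is weaker than the boundedness on which the original proof relies.

Our contributions are the following:
\begin{itemize}
\item We prove the amended theorem from one conditional expectation identity, for general regime caches and for both allocation schemes.
\item We obtain the rate $N^{-1/2}$, and we prove that the posterior mean is differentiable along the way.
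\item We give two explicit examples showing that neither amendment can be dropped.
\end{itemize}

Section \ref{sec:statement} fixes the model, and Section \ref{sec:background} recalls the algorithm and related work. Section \ref{sec:main} contains the identity and the consistency theorem. The examples are in Section \ref{sec:examples}, followed by conclusions in Section \ref{sec:conclusions}.

\section{Problem Statement}
\label{sec:statement}

The hidden state $\hat x_t=(x_t,k_t,r_t)$ consists of a latent state, a regime index taking $\Nr$ values, and a cache of earlier regimes. For a parameter $\theta$ in an open ball $\Theta\subseteq\mathbb{R}^d$, which may be arbitrarily small, the model is
\begin{equation}
\label{eq:model}
\begin{aligned}
k_t&\sim K^\theta(\cdot\mid r_{t-1})\,, & r_t&=R^\theta(k_t,r_{t-1})\,,\\
x_t&=X^\theta(x_{t-1},k_t,\epsilon_t)\,, & y_t&\sim G^\theta(\cdot\mid x_t,k_t)\,.
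\end{aligned}
\end{equation}
The noises $\epsilon_t$ are independent, with a law $\nu$ that does not depend on $\theta$. Thus $X^\theta$ reparameterises the dynamic model. We write $M^\theta(x_t\mid x_{t-1},k_t)$ for its density, taken to be positive and finite at the values that $X^\theta$ can return. We call $\hat x_t$ the \emph{child} of $\hat x_{t-1}$ with regime $k_t$ and noise $\epsilon_t$.

All components may depend on time. In particular, we treat the priors as a transition out of a fixed dummy state $\hat x_{-1}$. The observations are fixed and have positive likelihood. For a test function $\psi$, which may depend on $\theta$, the quantity to be estimated is the gradient of
\[
\PP_t(\psi)=\E^\theta[\psi(\hat x_t)\mid y_{0:t}]\,.
\]

\noindent\textbf{Problem analysis}

Along a fixed \emph{path} $(k_{0:t},\epsilon_{0:t})$, the state $\hat x_t$ is a function of $\theta$. As in \cite{brady}, $\grad$ is the total derivative along the path, and the values of $K^\theta$ and $G^\theta$ are assumed differentiable in this sense. All functions are measurable, and $|\cdot|$ is the Euclidean norm. We write
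\[
Jf=(f,\grad f)
\]
for a value together with its gradient. A test function $f$ is \emph{admissible at time $t$} if $Jf(\hat x_t)$ exists and is bounded over all paths and all $\theta\in\Theta$.

For a test function $f$ at time $t$, define a test function at time $t-1$ by
\begin{equation}
\label{eq:Q}
Q_tf(\hat x_{t-1})=\sum_k\int K^\theta(k\mid r_{t-1})\,G^\theta(y_t\mid x_t,k)\,f(\hat x_t)\,\nu(d\epsilon)\,,
\end{equation}
where $\hat x_t$ is the child with regime $k$ and noise $\epsilon$. With $\PP_{-1}$ denoting evaluation at $\hat x_{-1}$, Bayes' rule reads
\begin{equation}
\label{eq:bayes}
\PP_t(f)=\frac{\PP_{t-1}(Q_tf)}{\PP_{t-1}(Q_t1)}\,,\qquad
\PP_{t-1}(Q_t1)=p^\theta(y_t\mid y_{0:t-1})>0\,.
\end{equation}

\section{Background}
\label{sec:background}

\subsection{The DIMMPF}

Start with $N$ copies of $\hat x_{-1}$, each with weight $\bar w^n_{-1}=1/N$. At time $t$, put
\[
u^m(k)=\bar w^m_{t-1}K^\theta(k\mid r^m_{t-1})\,,\qquad c(k)=\sum_{m=1}^N u^m(k)\,.
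\]
The regimes $k^n_t$ are either drawn independently and uniformly, or fixed with $N/\Nr$ particles in each regime. Independently for each $n$, draw an ancestor, equal to $m$ with probability $u^m(k^n_t)/c(k^n_t)$, and an independent noise from $\nu$. Let $\hat x^n_t$ be the resulting child. Its weight is given by
\begin{subequations}
\label{eq:weights}
\begin{gather}
B^{nm}=M^\theta(x^n_t\mid x^m_{t-1},k^n_t)\,
\mathbf{1}\{r^n_t=R^\theta(k^n_t,r^m_{t-1})\}\,,\label{eq:B}\\
\tilde w^n_t=\sum_{m=1}^N u^m(k^n_t)\,\bot[B^{nm}]\,,\qquad
w^n_t=\bot[c(k^n_t)]\,G^\theta(y_t\mid x^n_t,k^n_t)\,\frac{\tilde w^n_t}{\bot[\tilde w^n_t]}\,.
\end{gather}
\end{subequations}
Here $\bot$ is the stop gradient operator. To differentiate an output, we freeze the regimes, ancestors, noises and every $\bot[\cdot]$ at their realised values. What remains is an ordinary function of $\theta$, which we differentiate at the parameter used for the run.

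With $\bar w^n_t=w^n_t/\sum_l w^l_t$, the unnormalised and normalised estimates are
\begin{equation}
\label{eq:estimates}
S_t(f)=\frac{\Nr}{N}\sum_{n=1}^N w^n_tf(\hat x^n_t)\,,\qquad
\F_t(f)=\sum_{n=1}^N\bar w^n_tf(\hat x^n_t)\,.
\end{equation}
Thus $\F_t(f)=S_t(f)/S_t(1)$ whenever $S_t(1)>0$. Two conventions allow $K^\theta$ and $G^\theta$ to vanish. If $c(k^n_t)=0$, we take ancestor $1$ and let $w^n_t$ be the constant $0$. If all weights vanish, we let each $\bar w^n_t$ be the constant $1/N$.

At $t=0$, Eq.~\eqref{eq:weights} is the importance weight of \cite[Algorithm 1]{brady}. For $t\geq1$ it is \cite[Eq.~(11)]{brady}, apart from a constant that cancels on normalising and the indicator in Eq.~\eqref{eq:B}. The indicator is the cache's part of the transition density. It appears in the proposal \cite[Eq.~(8)]{brady}, and the original proof uses the full transition density \cite[Eq.~(C.5)]{brady}, but it is missing from the printed weights. It never affects the forward pass. For Markov switching, $R^\theta(k,r)=k$, it is identically one.

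\subsection{Convergence of particle filters and their gradients}

Splitting the error into a fresh sampling error and an inherited error is the classical route to particle convergence \cite{crisan}. The work closest to ours in method is \cite{crucinio}, which analyses marginal particle filters by induction from a conditional expectation identity, its Proposition 7, extending \cite{branchini}. Theorem \ref{thm:step} below is an analogue of that identity which also carries the gradient.

Averaging a score over the possible ancestors of a particle is due to Poyiadjis et al.\ \cite{poyiadjis}. In \cite{delmoral}, time-uniform error bounds are proved for their estimator using a backward representation on path space and two-sided bounds on the densities. Consistent pathwise estimators are studied in \cite{coquelin}. In \cite{scibior}, stop gradient weights are shown to recover the estimators of \cite{poyiadjis}, and to give consistent gradients of posterior expectations when scores follow the ancestral line. A related likelihood gradient is shown to be consistent in \cite{tan}. The DIMMPF mixes the two mechanisms: its pathwise gradients follow the ancestral line, while its scores are averaged over ancestors.

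We borrow two further ideas. Propagating the pair $Jf$ is forward-mode automatic differentiation \cite{wengert}. Reading backward weights as the conditional law of an ancestor is familiar from particle smoothing \cite{dau}, where it is also known that such weights must account for any memory in the model \cite{lindsten}. Our proofs invoke no result from these papers.

\section{Consistency of the DIMMPF}
\label{sec:main}

We use the boundedness hypothesis of \cite[Theorem 3]{brady}, with its quantifiers made explicit.
\begin{itemize}
\item[(H)] For each $t$, $|Jw^n_t|$ is bounded over all $\theta\in\Theta$, all $N\geq1$ and $n\leq N$, and all possible values of the regimes, ancestors and noises.
\end{itemize}
No separate domination assumption is needed.

\subsection{One step of the filter}

Let $\E_{t-1}$ denote expectation conditional on everything sampled before time $t$.

\begin{theorem}
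\label{thm:step}
Assume (H), and let $f$ be admissible at time $t$. Then $Q_tf$ is admissible at time $t-1$ and, under either allocation of regimes,
\begin{equation}
\label{eq:step}
\E_{t-1}[JS_t(f)]=J\F_{t-1}(Q_tf)\,.
\end{equation}
\end{theorem}

\begin{proof}
Recall that a non-negative differentiable function has zero gradient wherever it vanishes. For $N=1$, Eq.~\eqref{eq:weights} gives $Jw^1_t=J(K^\theta G^\theta)$, both sides being zero if $K^\theta=0$. By (H), the integrand in Eq.~\eqref{eq:Q} and its gradient are therefore bounded over all paths and parameters. Dominated convergence lets us differentiate under the integral, so $Q_tf$ is admissible and
\begin{equation}
\label{eq:target}
J\F_{t-1}(Q_tf)=\sum_k\sum_{m=1}^N\int J\big[u^m(k)\,\phi^m(k,\epsilon)\big]\,\nu(d\epsilon)\,,
\end{equation}
where $\phi^m(k,\epsilon)$ is $G^\theta f$ evaluated at the child of $\hat x^m_{t-1}$ with regime $k$ and noise $\epsilon$.

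Fix $n$, condition on the past and on $k^n_t=k$, and suppress the arguments $k$ and $\epsilon$. An index $m$ with $u^m=0$ has $Ju^m=0$, so we discard it. For the other indices, $K^\theta(k\mid r^m_{t-1})$ is positive and does not depend on $\epsilon$. Hence $J\phi^m$ is bounded in $\epsilon$, and every term below is integrable.

Suppose $c>0$, and let $a$ be the sampled ancestor. Given $a=m$, the pair $(x^n_t,r^n_t)$ has density $B^{nm}$, using counting measure on the finitely many candidate caches. By Bayes' rule, $a=m$ has probability $u^mB^{nm}/\tilde w^n_t$ given $\hat x^n_t$. Therefore
\begin{equation}
\label{eq:score}
\frac{\grad\tilde w^n_t}{\tilde w^n_t}
=\sum_m\frac{u^mB^{nm}}{\tilde w^n_t}\,\frac{\grad u^m}{u^m}
=\E\left[\frac{\grad u^a}{u^a}\,\middle|\,\hat x^n_t\right].
\end{equation}
The value $\phi^a$ is a function of $\hat x^n_t$. The product rule, followed by Eq.~\eqref{eq:score} and the tower property, gives
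\begin{align*}
\E\big[J\big(w^n_tf(\hat x^n_t)\big)\big]
&=c\,\E\left[\left(\phi^a,\ \grad\phi^a+\phi^a\,\frac{\grad\tilde w^n_t}{\tilde w^n_t}\right)\right]\\
&=c\,\E\left[\frac{J(u^a\phi^a)}{u^a}\right]
=\sum_m\int J(u^m\phi^m)\,d\nu\,.
\end{align*}
If $c=0$, the first and last expressions are both zero. In either case we obtain the term of Eq.~\eqref{eq:target} indexed by $k$. Each regime receives $N/\Nr$ particles on average, so summing over $n$ proves Eq.~\eqref{eq:step}.
\end{proof}

The pathwise term $\grad\phi^a$ depends on the whole ancestral line, but it is never multiplied by a score. This is why the two mechanisms can be combined without tracking trajectories.

\subsection{Convergence of the gradient}

\begin{theorem}
\label{thm:main}
Assume (H), fix $t$ and $\theta$, and let $\psi$ be admissible at time $t$. Then $\PP_t(\psi)$ is differentiable, and the following hold under either allocation of regimes.
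\begin{itemize}
\item[(a)] The estimator $\grad\F_t(\psi)$ converges in probability to $\grad\PP_t(\psi)$. More precisely,
\begin{equation}
\label{eq:rate}
\E\Big[\min\big\{1,\,|J\F_t(\psi)-J\PP_t(\psi)|^2\big\}\Big]=O(N^{-1})\,.
\end{equation}
\item[(b)] Let $\rho_t=\sum_n|\grad\bar w^n_t|$. If $\limsup_N\E[\rho_t^p]<\infty$ for some $p>2$, then
\begin{equation}
\grad\F_t(\psi)\xrightarrow{L^2}\grad\PP_t(\psi)\,.
\end{equation}
If $\rho_t$ is bounded uniformly in $N$, the mean squared error is $O(N^{-1})$.
\end{itemize}
\end{theorem}

\begin{proof}
The induction on $t$ is carried out in \ref{app:proof}.
\end{proof}

The proof in \cite{brady} applies a theorem for bounded test functions to $\psi\,\grad\log\bar w_t$; see its Eq.~(C.4). It thereby treats $\grad\log\bar w^n_t$ as bounded. In that case $\rho_t=\sum_n\bar w^n_t|\grad\log\bar w^n_t|$ is bounded too, and part (b) gives the full $L^2$ conclusion with a rate.

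The quotient rule also gives
\begin{equation}
\label{eq:rho}
\rho_t\leq\frac{2\sum_n|\grad w^n_t|}{\sum_n w^n_t}
\end{equation}
when the denominator is positive, and $\rho_t=0$ otherwise. So, under (H), a bound on either $\grad\log w^n_t$ or $1/w^n_t$ suffices. Corollary \ref{cor:moment} shows that a negative moment of any order is already enough for $L^2$ convergence.

\section{Examples}
\label{sec:examples}

Both examples satisfy every hypothesis stated in \cite[Theorem 3]{brady}. In each, $\Theta=(-\frac12,\frac12)$ and $\psi(\hat x)=x$, and the state space is bounded. The observations are binary and all equal to $1$, with $G^\theta\equiv\frac12$ for $t\geq1$.

\subsection{Omitting the cache from the weights}

Label two regimes $\pm1$, and let the cache store the first regime, so that $r_t=k_0$. Let $x_t=k_t+\epsilon_t$, with $\epsilon_t$ uniform on $(-1,1)$. Take $k_0$ and $k_1$ independent and uniform, and set
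\[
G^\theta(1\mid x_0,k_0)=\frac{1+\theta k_0}{2}\,,\qquad
K(k_2\mid r_1)=\frac{2+k_2r_1}{4}\,.
\]
The posterior mean of $k_0$ is $\theta$, and $\E[x_2\mid k_0]=k_0/2$. Hence $\grad\PP_2(\psi)=\frac12$.

Now delete the indicator from Eq.~\eqref{eq:B}, as in the printed weights. The density $M$ does not depend on the previous state, so
\[
\tilde w^n_1=\tfrac12\,\bot[M(x^n_1\mid k^n_1)]\sum_m\bar w^m_0=\tfrac12\,\bot[M(x^n_1\mid k^n_1)]\,.
\]
This has zero gradient, and $\theta$ enters nowhere afterwards. Thus $\grad\F_2(\psi)=0$ for every $N$, and the estimator is inconsistent. Yet the weights are bounded above and away from zero, and their gradients are bounded.

\subsection{Assuming upper bounds only}

Take one regime and a constant cache, so that the indicator plays no part. Let the $x_t$ be independent and uniform on $(0,1)$, and set
\[
G^\theta(1\mid x_0)=\frac{b(x_0)}{3}\left(2+\sin\frac{\theta}{b(x_0)}\right),\qquad b(x)=e^{-1/x}\,.
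\]
Then $0<w^n_0<1$ and $|\grad w^n_0|\leq\frac13$, while all later weights are the constant $\frac12$. So (H) holds. Write $\bar x$ and $\bar b$ for the unweighted averages of $x^n_0$ and $b(x^n_0)$. At $\theta=0$,
\[
\grad\F_0(\psi)=\frac{\bar x-\F_0(\psi)}{2\bar b}\,.
\]
Fix $N\geq2$ and $0<\delta<\frac13$. With probability $\delta^N$, the first particle lies in $(2\delta,3\delta)$ and all others lie in $(0,\delta)$. On this event,
\[
x^1_0-\bar x\geq\frac{\delta}{2}\,,\qquad
x^1_0-\F_0(\psi)\leq3\delta Ne^{-1/(2\delta)}\,,\qquad
\bar b\leq e^{-1/(3\delta)}\,.
\]
For small $\delta$ the middle bound is at most $\delta/4$, so
\[
\E|\grad\F_0(\psi)|\geq\tfrac18\,\delta^{N+1}e^{1/(3\delta)}\,.
\]
Letting $\delta\to0$ shows that this expectation is infinite for every $N\geq2$. The estimator converges in probability by Theorem \ref{thm:main}(a), but it does not converge in $L^2$.

\section{Conclusions}
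\label{sec:conclusions}

We have derived the consistency of the DIMMPF gradient from Bayes' rule for a single ancestor, the variance of an independent sum, and the quotient rule. The proof needs no prior analysis of the forward pass, no auxiliary filter and no formula for the limiting gradient. It also shows where the cache indicator and the integrability condition are used.

Our constants depend on $t$, and, as in \cite{brady}, the analysis does not cover systematic resampling. When the cache distinguishes all regime histories, Eq.~\eqref{eq:B} averages only over particles with the same history, so the variance reduction may be small. Finding a consistent way to average across different caches is a natural problem for future work.

\appendix
\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

\textbf{Part (a).} For a random vector $U$, put $\tn{U}=\E[\min\{1,|U|\}^2]^{1/2}$. This is subadditive by Minkowski's inequality. We show by induction on $t$ that, for every admissible $f$, the pair $J\PP_t(f)$ exists and
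\[
\tn{J\F_t(f)-J\PP_t(f)}=O(N^{-1/2})\,.
\]
At $t=-1$ we have $\F_{-1}=\PP_{-1}$, so there is nothing to prove. For $t\geq0$, the functions $Q_tf$ and $Q_t1$ are admissible by Theorem \ref{thm:step}, and we may set
\[
V=\big(JS_t(f),\,JS_t(1)\big)\,,\qquad
v=\big(J\PP_{t-1}(Q_tf),\,J\PP_{t-1}(Q_t1)\big)\,.
\]
Given the past, the contribution of particle $n$ to $V$ depends only on its own regime, ancestor and noise. So $V$ is an average of $N$ conditionally independent vectors, which are bounded by (H) and admissibility. It follows that $\E|V-\E_{t-1}V|^2=O(N^{-1})$. By Theorem \ref{thm:step} and the inductive hypothesis, $\tn{\E_{t-1}V-v}=O(N^{-1/2})$. Together these give
\begin{equation}
\label{eq:V}
\tn{V-v}=O(N^{-1/2})\,.
\end{equation}

It remains to normalise. The quotient rule is the map
\[
\Phi(s,s',z,z')=\left(\frac{s}{z},\ \frac{s'}{z}-\frac{sz'}{z^2}\right),
\]
which is smooth on $z>0$. By Eq.~\eqref{eq:bayes}, $J\PP_t(f)$ exists and equals $\Phi(v)$. Likewise, $J\F_t(f)=\Phi(V)$ when $S_t(1)>0$. Choose $\eta\in(0,1]$ and $L\geq1/\eta$ such that, on the ball of radius $\eta$ about $v$, we have $z>0$ and $\Phi$ is $L$-Lipschitz. Then
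\[
\min\{1,|J\F_t(f)-J\PP_t(f)|\}\leq L\min\{1,|V-v|\}\,.
\]
Inside the ball this is the Lipschitz bound, and outside it the right-hand side is at least $1$. Eq.~\eqref{eq:V} now completes the induction.

\textbf{Part (b).} Let $D=|J\F_t(\psi)-J\PP_t(\psi)|$. The product rule in Eq.~\eqref{eq:estimates} gives $D\leq C(1+\rho_t)$, with $C$ independent of $N$. Under the moment condition, $D^2$ is uniformly integrable for large $N$. It tends to zero in probability by (a), so $\E[D^2]\to0$. If $\rho_t$ is bounded, then $D\leq C'$ for some $C'\geq1$. Hence $D^2\leq C'^2\min\{1,D^2\}$, and Eq.~\eqref{eq:rate} gives the rate. \qed

\begin{corollary}
\label{cor:moment}
In the setting of Theorem \ref{thm:main}, suppose there are constants $\alpha>0$ and $C$ such that $\E_{t-1}[(w^n_t)^{-\alpha}]\leq C$ for all $n$ and $N$. Then $\grad\F_t(\psi)\to\grad\PP_t(\psi)$ in $L^2$.
\end{corollary}

\begin{proof}
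For $N\geq4/\alpha$, the arithmetic--geometric mean inequality, conditional independence and Jensen's inequality give
\[
\E_{t-1}\bigg[\Big(\frac1N\sum_n w^n_t\Big)^{-4}\bigg]
\leq\prod_n\E_{t-1}\big[(w^n_t)^{-4/N}\big]\leq C^{4/\alpha}\,.
\]
By Eq.~\eqref{eq:rho} and (H), Theorem \ref{thm:main}(b) applies with $p=4$.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:main}, the gradients of the squared error and of the log-likelihood are estimated consistently. That is, for any constant $\xi$ and horizon $T$,
\[
\grad(\F_t(\psi)-\xi)^2\to\grad(\PP_t(\psi)-\xi)^2\,,\qquad
\sum_{s=0}^T\frac{\grad S_s(1)}{S_s(1)}\to\grad\log p^\theta(y_{0:T})
\]
in probability, with $0/0$ read as $0$. Both limits hold in $L^2$ if $|\grad w^n_s|\leq C_sw^n_s$ for constants $C_s$ independent of $n$ and $N$.
\end{corollary}

\begin{proof}
Apply the continuous mapping theorem to Eq.~\eqref{eq:rate} for the first limit, and to Eq.~\eqref{eq:V} for the second, identifying the limit by Eq.~\eqref{eq:bayes}. Under the additional hypothesis both estimators are bounded uniformly in $N$, so they converge in $L^2$.
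\end{proof}

\end{document}
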